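# A SHORT PROOF OF THE CONVERGENCE RATE OF MATCHING WEIGHTS LEARNED FROM EXPERT PAIRS

Claude

*Autonomous unpublished manuscript*

Zhang, Shi and Huang learn weights for covariate matching by maximizing a ratio of quadratic forms over pairs matched by experts. Their main theorem says that the weights from $\ell_1$ observed pairs are within $O_p(1/\sqrt{\ell_1})$ of the weights from the experts' full data set. We derive this rate from one cross-multiplied inequality and one variance count. The proof inverts no matrix and invokes no perturbation theorem. It needs only fourth moments, and it bounds the expected error explicitly at every sample size. The original statement omits a hypothesis, uniqueness of the population maximizer, and is false without it. For identically distributed pairs with a density, we show that this hypothesis is necessary as well as sufficient.

*Keywords and phrases:* Matching, distance metric learning, generalized Rayleigh quotient, consistency.

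## 1. Introduction.

To evaluate a policy such as school reopening, an investigator may compare each treated county with a similar untreated one. Experts know which covariates matter for this comparison, but they can match only a few counties by hand. Zhang, Shi and Huang (n.d.), henceforth ZSH, propose to learn a weight vector from those few pairs and use it to match the rest.

Their Theorem 2.1 measures the cost of seeing only part of the experts' work. Let $\hat\beta$ be learned from $\ell_1$ pairs, and $\beta^*$ from a set of $\ell$ pairs containing them. The theorem asserts that

$$\operatorname{dist}(\hat\beta,\beta^*)=O_p(1/\sqrt{\ell_1})\quad\text{as }\ell_1,\ell\to\infty,\ \ \ell_1/\ell=C<1, \tag{1}$$

where $\operatorname{dist}(x,y)=\|xx^T-yy^T\|$. Their argument treats $\hat\beta$ as an eigenvector of a product of two random matrices, one of them inverted. It runs through about fifty displayed lines, a Neumann series and the Davis–Kahan theorem.

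The proof given here uses a single property of $\hat\beta$: on the sample, it scores at least as well as the population maximizer. Clearing denominators in that comparison gives a quadratic inequality, and the rate follows from it directly. Appendix A contains the whole proof.

One correction is unavoidable. **Under the hypotheses printed by ZSH, (1) is false**, even for standard normal covariates (Proposition 3.2). We therefore assume that the population objective has a unique maximizing direction. For independent, identically distributed (i.i.d.) pairs with a density, this excludes no case in which (1) is true (Proposition 3.3). In other respects our statement is stronger than theirs. It holds in expectation, at all sample sizes, and with no restriction on $\ell_1/\ell$. It also allows the two treatment groups to have different means and covariances.

## 2. Method.

The $k$th expert pair consists of a control $U_k$ and a treated unit $V_k$, both in $\mathbb R^p$ with $p\ge2$. Put

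$$D_{ij}=(U_i-V_j)(U_i-V_j)^T.$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1. *Eigenvector Perturbation.*

There are two standard routes to a bound like (1). The first whitens the problem with an inverse matrix square root, controls the error in that square root, applies the theorem of Davis and Kahan (1970) or its variant by Yu, Wang and Samworth (2015), and transforms back. The second uses perturbation theory for definite matrix pairs (Stewart, 1979). Cai and Li (2020, Lemma 5) give a short argument of this kind. It rests on an eigenvalue perturbation bound and requires the perturbation to be small.

Both routes need a gap between the two largest eigenvalues. Display (64) of ZSH has the smallest eigenvalue in place of this gap, which is where the uniqueness hypothesis is lost. A later version of their paper (Zhang, Shi and Huang, 2024) assumes a gap in the covariance matrix of the covariates, and states a rate for sub-Gaussian data in growing dimension. Section 3.1 compares our bound with that statement.

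The closest precedent for our argument is the upper bound proof of Vu and Lei (2012) for sparse principal components, which combines a curvature inequality with the optimality of the estimator. The chain (6) below is theirs, applied to a different matrix. Replacing a ratio by a difference is the standard device of fractional programming (Dinkelbach, 1967), and the variance count is the usual one for U-statistics (Hoeffding, 1948). The simplification comes from cross-multiplying at the population maximizer. The resulting matrix is bilinear in the two sample matrices, so there is no inverse, square root or sample eigenvalue to control, and no smallness condition to check.

### 2.2. *The Weight Vector.*

#### 2.2.1. *Sample Optimization Problem.*

From the first $n\ge2$ pairs, form

$$A_n=\frac1n\sum_{k=1}^nD_{kk}+\lambda_nI,\qquad B_n=\frac1{n(n-1)}\sum_{i\ne j}D_{ij},\qquad g_n(x)=\frac{x^TB_nx}{x^TA_nx}. \tag{2}$$

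Up to a positive factor, $g_n$ is objective (10) of ZSH, the between-pair reward divided by the penalized within-pair loss. For a fixed $\lambda>0$, their main text corresponds to $\lambda_n=\lambda$ and their appendix to $\lambda_n=\lambda/n$. We allow either choice and write $\lambda_\infty=\lim\lambda_n$.

Let $\beta_n$ be a unit maximizer of $g_n$, chosen as a measurable function of $(A_n,B_n)$. Then $\hat\beta=\beta_{\ell_1}$ and $\beta^*=\beta_\ell$. The other centering and scaling conventions that occur in ZSH do not affect the rate; see the end of Appendix B.

#### 2.2.2. *Population Optimization Problem.*

ASSUMPTION 1. *The pairs $(U_k,V_k)$ are independent and have uniformly bounded fourth moments. The matrices $W=ED_{kk}$ and $B=ED_{ij}$, $i\ne j$, do not depend on the indices, and $A=W+\lambda_\infty I$ is positive definite.*

The two members of a pair may be dependent. ZSH assume zero means, a common covariance $\Sigma$ and bounded fourth moments. Their appendix also uses independence across pairs, invertibility of $\Sigma$, and $W=2\Sigma$. Their setting is thus a special case of Assumption 1 with $W=B=2\Sigma$, which we call the *ZSH model*.

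ASSUMPTION 2. *The function $g(x)=x^TBx/x^TAx$ has a unique unit maximizer $b$, up to sign.*

For symmetric matrices $S$ and $T$, define

$$F(S,T)=(b^TTb)\,S-(b^TSb)\,T,\qquad M=F(A,B). \tag{3}$$

Since $x^TMx=(b^TAb)(x^TAx)\{g(b)-g(x)\}$, the matrix $M$ is positive semidefinite, and its kernel is the line through $b$. Let $\gamma$ be its smallest positive eigenvalue, and let $\kappa=\sup_{i,j}(E\|U_i-V_j\|^4)^{1/2}$.

### 2.3. *Asymptotic Property of $\hat\beta$.*

THEOREM 2.1. *Under Assumptions 1 and 2, for all $2\le\ell_1\le\ell$,*

$$E\operatorname{dist}(\hat\beta,\beta^*)\le\frac{24\,\kappa(\kappa+\lambda)}{\gamma\sqrt{\ell_1}}.$$

*In particular, (1) holds.*

Appendix A proves the theorem.

## 3. Results.

This section examines the scope of Theorem 2.1. None of it is needed to prove that theorem. The numbered statements are proved in Appendix B.

### 3.1. *When the Maximizer Is Unique.*

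Consider the ZSH model with $\lambda_n=\lambda$, and let $\sigma_1\ge\sigma_2$ be the two largest eigenvalues of $\Sigma$. On the unit sphere, $g(x)$ is a strictly increasing function of $x^T\Sigma x$. Assumption 2 therefore says exactly that $\sigma_1>\sigma_2$, the gap condition of Zhang, Shi and Huang (2024). In this case $M=2\lambda(\sigma_1I-\Sigma)$ and $\gamma=2\lambda(\sigma_1-\sigma_2)$.

Uniqueness can also come from the matching itself. Suppose both groups have mean zero and covariance $I$, and partners resemble each other along one unit direction $b$, with $\operatorname{Cov}(U_k,V_k)=r\,bb^T$ and $0<r<1$. Then $B=2I$ and $A=(2+\lambda_\infty)I-2r\,bb^T$. Under either penalty, $b$ is the unique maximizer and $\gamma=4r$, although $\Sigma=I$ has no gap.

The deterministic half of the proof does not involve $p$. Combining it with a standard covariance bound lets the dimension grow.

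COROLLARY 3.1. *Let $\lambda_n=\lambda$. Let the pairs be i.i.d. and satisfy Assumption 2, with a law and a dimension $p\le\ell_1$ that may vary with $\ell_1$. Suppose $E\exp\{\langle w,(U_1,V_1)\rangle^2/\tau^2\}\le2$ for every unit $w\in\mathbb R^{2p}$. Then*

$$\operatorname{dist}(\hat\beta,\beta^*)=O_p\Big(\frac{\tau^2(\tau^2+\lambda)}{\gamma}\sqrt{p/\ell_1}\Big).$$

In the ZSH model, with $\sigma_1-\sigma_2$ bounded away from zero and $\tau^2=O(1+\sigma_1)$, this is $O_p\big((1+\sigma_1)^2\sqrt{p/\ell_1}\big)$. Zhang, Shi and Huang (2024) state the rate with the factor $(1+\sigma_1)^3$.

### 3.2. *When the Maximizer Is Not Unique.*

Throughout this subsection $\ell_1/\ell=C\in(0,1)$ and $m=\lceil C/(1-C)\rceil$.

PROPOSITION 3.2. *Let the pairs be i.i.d. with $U_k\sim N(0,I_2)$. Let $V_k$ be either an independent copy of $U_k$ or equal to $U_k$. Under either penalty, for every $\ell_1\ge2$,*

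$$E\operatorname{dist}(\hat\beta,\beta^*)\ge\frac1{4m}.$$

Since $\operatorname{dist}\le1$ on unit vectors, (1) fails. Both examples satisfy the printed assumption of ZSH. The first also satisfies $W=2\Sigma$. In the second, every control is paired with its nearest treated unit, as their model of the experts prescribes.

The failure is not special to these examples.

PROPOSITION 3.3. *Let the pairs be i.i.d. with a density on $\mathbb R^{2p}$, and let Assumption 1 hold. Then the following are equivalent: Assumption 2; the rate (1); and $\operatorname{dist}(\hat\beta,\beta^*)\to0$ in probability.*

For instance, the ZSH model with $\lambda_n=\lambda/n$ has $A=B$. For i.i.d. pairs with a density, (1) then fails whatever $\Sigma$ is.

What survives without uniqueness is convergence to the set $\mathcal B$ of unit maximizers of $g$.

PROPOSITION 3.4. *Under Assumption 1 alone, $E\min_{b\in\mathcal B}\operatorname{dist}(\beta_n,b)=O(1/\sqrt n)$.*

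## REFERENCES

Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Annals of Mathematical Statistics*, 34(1):122–148.

Cai, Y. and Li, P. (2020). An inverse-free truncated Rayleigh–Ritz method for sparse generalized eigenvalue problem. arXiv:2003.10897.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46.

Dinh, T. H., Le, C. T., and Ho, M. T. (2026). Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989.

Dinkelbach, W. (1967). On nonlinear fractional programming. *Management Science*, 13(7):492–498.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325.

Stewart, G. W. (1979). Perturbation bounds for the definite generalized eigenvalue problem. *Linear Algebra and its Applications*, 23:69–85.

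Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, pages 210–268. Cambridge University Press.

Vu, V. Q. and Lei, J. (2012). Minimax rates of estimation for sparse PCA in high dimensions. In *Proceedings of the 15th International Conference on Artificial Intelligence and Statistics*. arXiv:1202.0786.

Yu, Y., Wang, T., and Samworth, R. J. (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2):315–323.

Zhang, H., Shi, J., and Huang, J. (n.d.). Supervised distance based matching algorithm to evaluate the effect of public health interventions. Manuscript.

Zhang, H., Shi, J., and Huang, J. (2024). Learning covariate importance for matching in policy-relevant observational research. arXiv:2403.12367, revised version (first posted 2024).

## Appendix A. Proof of Theorem 2.1.

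LEMMA A.1. *For every realization of the data,*

$$\operatorname{dist}(\beta_n,b)\le\frac4\gamma\Big(\|A_n-A\|\,\|B_n\|+\|A\|\,\|B_n-B\|\Big). \tag{4}$$

PROOF. Put $x=\beta_n$, $\Delta=xx^T-bb^T$ and $s=\|\Delta\|$. The symmetric matrix $\Delta$ has trace zero and rank at most two, so its eigenvalues are $s$, $-s$ and zeros. Hence $s^2=\frac12\operatorname{tr}\Delta^2=1-(x^Tb)^2$, which is the squared distance from $x$ to the kernel of $M$.

Let $M_n=F(A_n,B_n)$. Cross-multiplying $g_n(b)\le g_n(x)$ gives $x^TM_nx\le0$, while $b^TM_nb=0$ by (3). Thus

$$\operatorname{tr}(M_n\Delta)\le0, \tag{5}$$

and therefore

$$\gamma s^2\le x^TMx=\operatorname{tr}(M\Delta)\le\operatorname{tr}\{(M-M_n)\Delta\}\le2s\,\|M_n-M\|. \tag{6}$$

So $s\le2\|M_n-M\|/\gamma$. By bilinearity, $M_n-M=F(A_n-A,B_n)+F(A,B_n-B)$. The bound $\|F(S,T)\|\le2\|S\|\|T\|$ now gives (4). □

LEMMA A.2. *Write $|S|_2=(E\|S\|^2)^{1/2}$ for a random matrix $S$. Then*

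$$|A_n-A|_2\le\frac{\kappa+\lambda}{\sqrt n},\qquad|B_n-B|_2\le\frac{2\kappa}{\sqrt n},\qquad|B_n|_2\le\kappa,\qquad\|A\|\le\kappa+\lambda.$$

PROOF. We have $E\|D_{ij}\|_F^2=E\|U_i-V_j\|^4\le\kappa^2$, which gives the last two bounds.

Expand $E\|B_n-B\|_F^2$ as the average of the terms $E\operatorname{tr}\{(D_{ij}-B)(D_{i'j'}-B)\}$. Each is at most $\kappa^2$ by Cauchy–Schwarz, and vanishes by independence unless $\{i,j\}$ meets $\{i',j'\}$. For fixed $(i,j)$, this happens for at most $4(n-1)$ of the $n(n-1)$ choices of $(i',j')$. Hence $E\|B_n-B\|_F^2\le4\kappa^2/n$.

The $D_{kk}$ are independent, so likewise $E\|n^{-1}\sum_kD_{kk}-W\|_F^2\le\kappa^2/n$. Together with $|\lambda_n-\lambda_\infty|\le\lambda/n$, this gives the first bound. □

PROOF OF THEOREM 2.1. Take expectations in (4). Cauchy–Schwarz and Lemma A.2 give

$$E\operatorname{dist}(\beta_n,b)\le\frac{12\,\kappa(\kappa+\lambda)}{\gamma\sqrt n}.$$

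Add the bounds for $n=\ell_1$ and $n=\ell$, and use the triangle inequality. Markov's inequality then gives (1). □

## Appendix B. Proofs for Section 3.

Write $\rho=\max g$, and let $\bar U,\bar V$ be the means of the first $n$ controls and treated units. Summing $D_{ij}$ over all $i,j$ and removing the diagonal gives

$$\frac{n-1}nB_n=\frac1n\sum_k(U_kU_k^T+V_kV_k^T)-\bar U\bar V^T-\bar V\bar U^T-\frac1{n^2}\sum_kD_{kk}. \tag{7}$$

PROOF OF COROLLARY 3.1. We use the following bound (Vershynin, 2012, Theorem 5.39 and Remark 5.40). If $Y_k\in\mathbb R^d$ are i.i.d., $d\le3n$, and $E\exp\{(w^TY_1)^2/t^2\}\le2$ for all unit $w$, then

$$\Big\|\frac1n\sum_kY_kY_k^T-EY_1Y_1^T\Big\|=O_p\big(t^2\sqrt{d/n}\big),$$

uniformly over such laws.

Apply it to $Y_k=(U_k,V_k,\tau)\in\mathbb R^{2p+1}$ with $t=3\tau$. Reading off blocks, the sample second moment matrices have error $O_p(\tau^2\sqrt{p/n})$ and the sample means have error $O_p(\tau\sqrt{p/n})$. Their population values have norms at most $\tau^2$ and $\tau$, respectively. By (2) and (7),

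$$\|A_n-A\|+\|B_n-B\|=O_p\big(\tau^2\sqrt{p/n}\big),\qquad\|B_n\|=O_p(\tau^2),\qquad\|A\|\le2\tau^2+\lambda.$$

Insert these bounds in (4) for $n=\ell_1$ and $n=\ell$. □

The next lemma shows that $\hat\beta$ can be close to $\beta^*$ only if it is close to a nonrandom direction.

LEMMA B.1. *For i.i.d. pairs, there is a nonrandom unit vector $c$, possibly depending on $\ell_1$, such that*

$$E\operatorname{dist}(\hat\beta,c)\le2m\,E\operatorname{dist}(\hat\beta,\beta^*).$$

PROOF. Extend the data to an infinite i.i.d. sequence, and put $h=\ell-\ell_1$. Let $\hat\beta^{(j)}$ be computed from pairs $jh+1,\dots,jh+\ell_1$, so that $\hat\beta^{(0)}=\hat\beta$.

Two consecutive windows are the first and last $\ell_1$ pairs of one block of $\ell$ pairs. The estimator ignores the order of the pairs, so comparing both windows with that block gives

$$E\operatorname{dist}(\hat\beta^{(j)},\hat\beta^{(j+1)})\le2E\operatorname{dist}(\hat\beta,\beta^*).$$

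Summing over $j<m$ yields $E\operatorname{dist}(\hat\beta,\hat\beta^{(m)})\le2m\,E\operatorname{dist}(\hat\beta,\beta^*)$. Since $mh\ge\ell_1$, the vector $\hat\beta^{(m)}$ is independent of $\hat\beta$. By Fubini's theorem, one of its values serves as $c$. □

PROOF OF PROPOSITION 3.2. In dimension two, $g_n$ has two maximizing lines only if $B_n$ is a multiple of $A_n$. In that case the Gram determinant of these two matrices, in the Frobenius inner product, vanishes. This determinant is a polynomial in the underlying Gaussian coordinates. It is nonzero at $U_k=V_k=(k,0)^T$, where $B_n$ has rank one and $A_n=\lambda_nI$. Hence the maximizing line is almost surely unique.

That line rotates with the data, whose law is rotation invariant, so $E\hat\beta\hat\beta^T=I/2$. For every unit $c$,

$$E\operatorname{dist}(\hat\beta,c)\ge E\operatorname{dist}(\hat\beta,c)^2=1-E(c^T\hat\beta)^2=\tfrac12.$$

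Lemma B.1 completes the proof. □

The mechanism in the next proof is that Gaussian fluctuations choose the direction inside a repeated eigenspace. For principal components it goes back to Anderson (1963); see Dinh, Le and Ho (2026) for a recent consistency criterion in that setting.

PROOF OF PROPOSITION 3.3. By Theorem 2.1, it suffices to show that convergence in probability implies Assumption 2. Suppose that convergence holds and Assumption 2 fails.

Since $\operatorname{dist}\le1$, convergence also holds in expectation. Lemma B.1 and compactness of the sphere give a fixed unit vector $c$ such that $\beta_n\beta_n^T\to cc^T$ in probability along a subsequence. We work along that subsequence. Choose a unit maximizer $y\ne\pm c$ of $g$, and put

$$Z_n=\sqrt n\,\{(B_n-B)-\rho(A_n-A)\},\qquad Q=\frac{yy^T}{y^TAy}-\frac{cc^T}{c^TAc}\ne0.$$

Because $x^T(B-\rho A)x\le0$, we have

$$\sqrt n\,\{g_n(x)-\rho\}\le\frac{x^TZ_nx}{x^TA_nx},$$

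with equality at $x=y$. So $g_n(y)\le g_n(\beta_n)$ implies

$$\frac{y^TZ_ny}{y^TA_ny}\le\frac{\beta_n^TZ_n\beta_n}{\beta_n^TA_n\beta_n}.$$

Lemma A.2, which uses only Assumption 1, gives $Z_n=O_p(1)$ and $A_n\to A$ in probability. Hence

$$\operatorname{tr}(QZ_n)\le o_p(1). \tag{8}$$

Let $\mu=EU_1$ and $\nu=EV_1$. Substituting $\bar U\bar V^T=\bar U\nu^T+\mu\bar V^T-\mu\nu^T+O_p(1/n)$ in (7) yields

$$\operatorname{tr}(QZ_n)=\frac1{\sqrt n}\sum_k\{\psi(U_k,V_k)-E\psi(U_1,V_1)\}+o_p(1),$$

where

$$\psi(u,v)=(u-\nu)^TQ(u-\nu)+(v-\mu)^TQ(v-\mu)-\rho\,(u-v)^TQ(u-v).$$

This polynomial is not constant, since $\psi(u,u)$ has quadratic part $2u^TQu$. Its level sets are therefore Lebesgue null, and $\psi(U_1,V_1)$ has positive, finite variance. By the central limit theorem, $\operatorname{tr}(QZ_n)$ has a nondegenerate centered normal limit. This contradicts (8). □

PROOF OF PROPOSITION 3.4. The set $\mathcal B$ is the unit sphere of the kernel of the positive semidefinite matrix $\rho A-B$. If this matrix is zero, there is nothing to prove. Otherwise let $\gamma_0$ be its smallest positive eigenvalue times the smallest eigenvalue of $A$.

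In the proof of Lemma A.1, take $b\in\mathcal B$ nearest to $x=\beta_n$. Then $s$ is again the distance from $x$ to the kernel of $M=(b^TAb)(\rho A-B)$, so (6) and (4) hold with $\gamma_0$ in place of $\gamma$. The right side of (4) does not involve $b$, and Lemma A.2 applies as before. □

*Other conventions.* The appendix of ZSH centers each group, and puts $n$ rather than $n-1$ on the diagonal of the between-pair Laplacian. Under their zero-mean assumption, (2) and (7) show that these changes move $A_n$ and $B_n$ by $O_p(1/n)$. They leave $A_n$ positive definite, so the deterministic bound (4) still gives (1). They also respect rotations and reordering of the pairs, so Proposition 3.2 is unaffected.

The closed-form solution of ZSH is scaled so that $\beta^TA_n\beta=1$. This divides $\beta_n\beta_n^T$ by $\operatorname{tr}(A_n\beta_n\beta_n^T)=b^TAb+O_p(1/\sqrt n)$. Since $b^TAb>0$, the rate (1) holds for that scaling too.
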